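# On the Nearly Separating Critical Points of Kurtosis-Based ICA

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parallel independent component analysis (ICA) algorithms often maximize the multiuser kurtosis over the unitary matrices. Erdogan found a family of critical points of this objective made of Householder reflections. Such a point can mix all $p$ sources while every output is almost separated, and while the objective stays within a fixed distance of its maximum. This article asks whether a critical point can come this close to separation in any other way. We answer the question for sources of equal kurtosis. For $p\ge 20$, every entry of a critical point has magnitude either $1$ or at most $1-2/p$, and only the Householder point attains this bound. If an indecomposable critical point has a single entry of magnitude at least $1-c/\sqrt p$, then the whole matrix is exactly a reflection with an almost constant diagonal. The order $1/\sqrt p$ in this statement is optimal. It follows that the critical values, measured from the maximum and collected over all dimensions, form a well-ordered set of type $\omega^\omega$. Its first limit point is $8$, which is approached only by the Householder family. For real sources we also obtain the sharp lower bound $8/p$ on the escape curvature at nonseparating critical points.

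**Index Terms**—Blind source separation, critical points, Householder reflection, independent component analysis (ICA), kurtosis, symmetric orthogonalization.

## I. INTRODUCTION

After whitening, blind separation of $p$ independent sources reduces to a search over $p\times p$ unitary matrices [1]. A standard criterion for this search is the multiuser kurtosis [2]. For sources of equal kurtosis, it is proportional to the sum of the fourth powers of the magnitudes of the entries of the overall mapping. Its maximum $p$ is attained at the perfect separation matrices. A gradient algorithm can also stall at other critical points, and several families of these are known.

- *Constant magnitude points*, in which the nonzero entries of each column have the same magnitude [3], [4].
- *Householder points*, found by Erdogan [4]. Up to permutations, phases and an identity block, these are the matrices
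$$H_L=I-\frac2L\mathbf 1\mathbf 1^T\in\mathbb R^{L\times L}. \tag{1}$$
- *Circulant and design-based points*, which Banica and Nechita showed to be critical for all entrywise norms [5], [6]. These include (1).

Most recent work concerns local maxima. Zhai *et al.* [7] proved that the perfect separation matrices are isolated critical points and that the fixed point algorithm converges to them locally at a cubic rate. Taner and Studer [8] gave a complex version of the local analysis. Boumal [9] and Jin [10] proved that every other real critical point has a direction of positive curvature. Jin's curvature bound depends on the largest nonunit entry, and it tends to zero as that entry tends to one. None of these results describes the critical points with such large entries.

The family (1) shows that they exist. The matrix $H_p$ mixes all the sources, but its diagonal entries equal $1-2/p$. By [4, App. III], its objective value falls short of the maximum by only $8-24/p+16/p^2$. This suggests a converse question, which to our knowledge has not been considered:

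> *How close to separation can a nonseparating critical point be, and must it be a reflection when it is that close?*

In this article, we show that $H_p$ is the unique extremal point for $p\ge20$. We then show that one sufficiently well separated output forces an entire indecomposable critical point to be a reflection. No symmetry is assumed, and the reflection structure is exact. These results determine how the critical values accumulate, and they turn the bound of [10] into a uniform bound with the best constant.

Section II fixes the setup. Section III gives the sharp bound on the entries, and Section IV contains the structure theorems. Section V derives the consequences for critical values and curvature, and Section VI concludes. The three longer proofs are in the appendices.

## II. ICA SETUP

We use the model of [4, Sec. V] with equal kurtoses.

- There are $p$ independent sources with zero mean, unit variance and common kurtosis $\kappa\neq0$. The overall mapping from sources to outputs is a unitary matrix $\Psi\in\mathbb C^{p\times p}$.
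- After division by $|\kappa|$, the objective function and the corresponding *loss* are
$$\mathcal J(\Psi)=\sum_{i,j}|\Psi_{ij}|^4,\qquad \ell(\Psi)=p-\mathcal J(\Psi).$$
The loss is nonnegative. It vanishes exactly at the *perfect separation matrices*, which are the products of a permutation matrix and a diagonal unitary matrix.
- For a matrix $A$, let $\widetilde A$ have entries $A_{ij}|A_{ij}|^2$. The gradient of $\mathcal J$ is proportional to $G=\widetilde\Psi$. A unitary $\Psi$ is a *critical point* if and only if $\Psi^HG$ is Hermitian [4]. This condition has the two equivalent forms
$$\Psi^HG=G^H\Psi,\qquad G\Psi^H=\Psi G^H. \tag{2}$$
If $\Psi$ is critical, so are $\Psi^H$ and $\Psi^T$. The critical points of the real problem are the real solutions of (2).
- The fixed point algorithm with symmetric orthogonalization maps $\Psi$ to the unitary polar factor of $G$. We make no assumption on the rank of $G$.
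- Two matrices are *equivalent* if they differ by left and right multiplication by perfect separation matrices. Equivalence preserves criticality and loss.
- A unitary matrix is *indecomposable* if it is not equivalent to a direct sum of two smaller unitary matrices. Every critical point is equivalent to a direct sum of indecomposable critical points, and their losses add.
- A *reflection of rank $m$* is a matrix $I-2P$, where $P$ is an orthogonal projection of rank $m$.

All constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $p$.

*Lemma 1:* Let $\Psi=I-2P$ be a reflection of rank $m$, and put $d(a)=1-6a+12a^2$. Then
$$G=\operatorname{diag}\big(d(P_{11}),\dots,d(P_{pp})\big)-8\widetilde P, \tag{3}$$
$$\ell(\Psi)=8m-24\sum_iP_{ii}^2+32\sum_iP_{ii}^3-16\sum_{i,j}|P_{ij}|^4. \tag{4}$$
Moreover, $\Psi$ is critical if and only if the range of $P$ is invariant under $G$.

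*Proof:* Expand $(1-2P_{ii})^3$ and $(1-2P_{ii})^4$, and use $\operatorname{Tr}P=m$. Since $\Psi$ and $G$ are Hermitian, (2) says that $G$ commutes with $P$. ■

## III. LARGEST ENTRY OF A CRITICAL POINT

Our first result characterizes the Householder point by an extremal property.

*Theorem 1:* Let $p\ge20$ and let $\Psi$ be a critical point. Then every entry satisfies
$$|\Psi_{ij}|=1\qquad\text{or}\qquad|\Psi_{ij}|\le1-\frac2p .$$
An entry of magnitude $1-2/p$ occurs if and only if $\Psi$ is equivalent to $H_p$.

*Proof:* See Appendix I. ■

Thus an output of a critical point is free of interference as soon as its signal-to-interference ratio exceeds
$$\frac{(p-2)^2}{4(p-1)},$$
whatever the other outputs look like. No smaller threshold has this property.

## IV. STRUCTURE OF NEARLY SEPARATING CRITICAL POINTS

We first assume that all outputs are nearly separated. We then show that, for an indecomposable point, a hypothesis on one output is enough.

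### A. All Outputs Nearly Separated

Suppose that each output draws at least 80% of its power from one source. These sources must be distinct, so up to equivalence the dominant entries are diagonal and positive.

*Theorem 2:* Let $\Psi$ be a critical point whose diagonal entries are real and at least $2/\sqrt5$. Then:

- $\Psi$ is a reflection;
- if this reflection has rank one, $\Psi$ is equivalent to $H_L\oplus I$ for some $L$;
- one step of the fixed point algorithm maps $\Psi$ to $I$.

*Proof:* Write $A_\pm=(A\pm A^H)/2$. Adding the two equations in (2) gives
$$\Psi_-G_++G_+\Psi_-=\Psi_+G_-+G_-\Psi_+ . \tag{5}$$
The off-diagonal part of each row and column of $\Psi$ has squared norm at most $1/5$. By Gershgorin's theorem, $G_+\succeq\gamma I$, where
$$\gamma=(4/5)^{3/2}-(1/5)^{3/2}>0.62 .$$
The map $z\mapsto z|z|^2$ has Lipschitz constant $3/5$ on the disc $|z|^2\le1/5$, and $G_-$ has zero diagonal. Hence $\|G_-\|_F\le0.6\|\Psi_-\|_F$. Take the Frobenius inner product of (5) with $\Psi_-$ and use $\|\Psi_+\|_2\le1$. This gives
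$$2\gamma\|\Psi_-\|_F^2\le1.2\,\|\Psi_-\|_F^2 .$$
So $\Psi_-=0$, and $\Psi$ is a reflection. Also $G=G_+$ is positive definite, so its polar factor is $I$.

Now let $\Psi=I-2vv^H$ and $a_i=|v_i|^2<1/4$. By Lemma 1, $v$ is an eigenvector of $G$, and
$$(Gv)_i=\Big(d(a_i)-8a_i\sum_ja_j^2\Big)v_i .$$
The function $a\mapsto d(a)-8a\sum_ja_j^2$ is strictly decreasing on $[0,1/4]$. Therefore all nonzero $a_i$ are equal. ■

A one-step jump from a critical point to perfect separation was observed in [4] for a $6\times6$ example. By Theorem 2, it occurs at every critical point above the 80% level.

### B. Extension to a Single Output

Let $\Psi$ be indecomposable with $p\ge2$. Call an entry *strong* if its magnitude exceeds $0.9$. Each row and column contains at most one strong entry. Up to equivalence, we may therefore assume that all strong entries are diagonal and positive. We call this a *normal form*, and define
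$$y_i=\begin{cases}1-\Psi_{ii},&\text{if }\Psi_{ii}\text{ is strong},\\ 0.1,&\text{otherwise.}\end{cases}$$
Then $0<y_i\le0.1$, and every entry in row $i$ or column $i$ has magnitude at most $1-y_i$.

The next lemma is the main step. It says that the numbers $y_i$ can cross a small level $t$ only if many of them lie very close to $t$.

*Lemma 2:* There is an absolute constant $K>20$ with the following property. Let $\Psi$ be an indecomposable critical point in normal form, and suppose that
$$\min_iy_i\le t<\max_iy_i,\qquad t\le1/K .$$
Then more than $1/(16t)$ indices $k$ satisfy $|y_k-t|\le Kt^2$.

*Proof:* See Appendix II. ■

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Let $\Psi$ be an indecomposable critical point with $p\ge2$ that has an entry of magnitude at least $1-c/\sqrt p$. Then $\Psi$ is equivalent to a reflection $I-2P$ of rank $m$, where $1\le m\le c\sqrt p$, and for every $i$
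$$P_{ii}\le\frac c{\sqrt p},\qquad P_{ii}=\frac mp+O\!\Big(\frac{m^3}{p^2}\Big). \tag{6}$$
If $m=1$, then $\Psi$ is equivalent to $H_p$.

*Proof:* Choose $c$ so that $2c\le1/K$ and $288Kc^2<1$. Put $\Psi$ in normal form and let $y=\min_iy_i$, so that $0<y\le c/\sqrt p$. Define
$$\Delta=\min\{\max_iy_i-y,\ y\}.$$
At least $\Delta/(9Ky^2)$ of the levels $t=y+9rKy^2$, $r=0,1,\dots$, lie in $[y,y+\Delta)$. Each of these is less than $2y$. Hence Lemma 2 applies to each, and the intervals $[t-Kt^2,\,t+Kt^2]$ are disjoint. Each interval contains $y_k$ for more than $1/(32y)$ indices. There are only $p$ indices, so
$$\Delta\le288Kpy^3\le288Kc^2y<y .$$

It follows that $\Delta=\max_iy_i-y$, and that $y\le y_i<2y<0.1$ for all $i$. Every diagonal entry is therefore strong. Theorem 2 gives $\Psi=I-2P$ with $P_{ii}=y_i/2<y$.

Summing over $i$ gives $py\le2m<2py$. This proves the bounds on $m$, and also
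$$|P_{ii}-m/p|\le\Delta/2\le144Kp\,(2m/p)^3 .$$
The last assertion follows from Theorem 2 and indecomposability. ■

Every rank occurs. For $1\le m<p/2$, let
$$P_{jj}=\frac mp,\qquad P_{jk}=\frac{\sin(\pi m(j-k)/p)}{p\sin(\pi(j-k)/p)}\quad(j\ne k). \tag{7}$$
Up to conjugation by a diagonal unitary matrix, this is the projection onto $m$ consecutive Fourier vectors. Thus $I-2P$ is equivalent to a Hermitian circulant matrix. Such a matrix is critical because it commutes with its gradient, which is also Hermitian and circulant (compare [5], [6]). The diagonal and the first off-diagonals of $I-2P$ have no zero entries, so it is indecomposable.

The following theorem shows that Theorem 3 is false for $c=2$. Its threshold therefore has the right order.

*Theorem 4:* For infinitely many $p$, there is an indecomposable complex critical point that has both an entry of magnitude at least $1-2/\sqrt p$ and a row whose entries all have magnitude at most $15/17$.

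*Proof:* See Appendix III. ■

## V. CRITICAL VALUES AND CURVATURE

### A. Critical Values

In an indecomposable critical point of large size, a small loss comes in units of approximately $8$.

*Theorem 5:* Let $\Psi$ be an indecomposable critical point with $p\ge2$ and $\ell(\Psi)\le c\sqrt p$. Then the conclusion of Theorem 3 holds, and
$$\ell(\Psi)=8m-\frac{24m^2}p+O\!\Big(\frac{m^4}{p^2}\Big),\qquad m\le\ell(\Psi)<8m. \tag{8}$$

*Proof:* Let $x$ be the largest magnitude of an entry. Then $\mathcal J(\Psi)\le px^2\le px$, so $1-x\le\ell(\Psi)/p$ and Theorem 3 applies. By (6) and $m^2\le c^2p$,
$$\sum_iP_{ii}^2=\frac{m^2}p+\sum_i\Big(P_{ii}-\frac mp\Big)^2=\frac{m^2}p+O\!\Big(\frac{m^4}{p^2}\Big).$$
Both $\sum_iP_{ii}^3$ and $\sum_{i,j}|P_{ij}|^4$ are at most $m\max_iP_{ii}^2=O(m^3/p^2)$. Substituting in (4) gives the expansion. The two inequalities follow from (4) and $0<P_{ii}<0.05$. ■

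For the matrices (7), formula (4) gives the loss $8m-24m^2/p+O(m^3/p^2)$. So the closeness to multiples of $8$ holds for losses $o(\sqrt p)$ and ceases at order $\sqrt p$.

Let $\mathcal L$ be the set of losses of all critical points of all sizes. The next theorem and its proof also hold if only real critical points are admitted.

*Theorem 6:* The set $\mathcal L$ has the following properties.

- It is well ordered, with order type $\omega^\omega$. For each integer $k\ge1$, the set $\mathcal L\cap[0,8k)$ has order type $\omega^k$.
- Its limit points are exactly the numbers $\lambda+8k$, where $\lambda\in\mathcal L$ and $k\ge1$ is an integer. In particular, only finitely many losses lie below any number less than $8$.
- There is a $\delta>0$ such that every critical point with loss in $(8-\delta,8)$ is equivalent to some $H_L\oplus I$.

*Proof:* A polynomial has finitely many critical values on a nonsingular real algebraic set [11, Cor. 2.8]. Hence each size contributes finitely many losses.

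Consider a sequence of indecomposable critical points of size at least two with bounded losses. If infinitely many have the same size, a subsequence has constant positive loss. Otherwise the sizes tend to infinity. Then (8) gives a subsequence with constant $m$ whose losses increase strictly to $8m$. In particular, the losses of such points are bounded away from zero.

Now consider any sequence of critical points with bounded losses. The number of indecomposable summands of size at least two is bounded. Along a subsequence this number is fixed, and the loss of each summand is either constant or strictly increasing to a positive multiple of $8$. Thus $\mathcal L$ contains no infinite strictly decreasing sequence, and every limit point has the stated form. Conversely, adjoining $k$ copies of $H_L$ to a critical point of loss $\lambda$ and letting $L\to\infty$ produces the limit point $\lambda+8k$.

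Suppose that the losses increase strictly to $8$. Along the subsequence there is then exactly one nontrivial summand, and it has $m=1$. By Theorem 3, it is equivalent to some $H_L$. This proves the third assertion.

Finally, the closure $\overline{\mathcal L}$ is well ordered, and its derived set is $8+\overline{\mathcal L}$. Its $k$th derived set is therefore $8k+\overline{\mathcal L}$, whose least element is $8k$. The increasing enumeration of a closed well-ordered subset of $\mathbb R$ is a homeomorphism from an ordinal. The least element of the $k$th derived set of that ordinal is $\omega^k$. Hence $\overline{\mathcal L}\cap[0,8k)$ has type $\omega^k$. Its elements of successor index also have type $\omega^k$, and they belong to $\mathcal L$ because they are isolated. So $\mathcal L\cap[0,8k)$ has type $\omega^k$ for every $k$. ■

The same order type occurs in the Jørgensen–Thurston theorem on volumes of hyperbolic three-manifolds [12], which suggested this formulation.

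### B. Real Sources as a Special Case

For a real critical point, define the *escape curvature*
$$\Lambda(\Psi)=\max\Big\{\frac{d^2}{dt^2}\mathcal J(\Psi e^{tA})\Big|_{t=0}\ :\ A\in\mathbb R^{p\times p},\ A^T=-A,\ \|A\|_F=1\Big\}.$$
We use two results of Jin [10, eqs. (8) and (13)]. Put $M_{ij}=\Psi_{ij}^2$ and suppose that $q=\max_{i,j}M_{ij}<1$. In the present normalization, they state that for all $i,j$
$$(1-M_{ij})\Lambda\ge2T_{ij},\qquad T_{ij}=3(MM^TM)_{ij}+3M_{ij}-4M_{ij}^2-\sum_lM_{il}^2-\sum_kM_{kj}^2, \tag{9}$$
and that
$$\Lambda\ge6q(1-q)\ \text{ if }q\ge\tfrac13,\qquad\Lambda\ge2q(1+3q)\ \text{ if }q\le\tfrac13. \tag{10}$$
Theorem 1 supplies the control of $1-q$ that (10) lacks.

*Theorem 7:* Let $p\ge20$, and let $\Psi$ be a real critical point that is not a perfect separation matrix. Then $\Lambda(\Psi)\ge8/p$, with equality if and only if $\sqrt p\,\Psi$ is a Hadamard matrix.

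*Proof:* Delete the rows and columns that contain an entry $\pm1$. This leaves a critical point of size $n\le p$ with $q<1$, and it does not increase $\Lambda$. By Theorem 1, $q\le(1-2/p)^2$. If $q\ge1/3$, then (10) gives $\Lambda\ge\min\{4/3,\,18/p\}>8/p$. If $4/p\le q\le1/3$, it again gives $\Lambda>8/p$.

Suppose that $q<4/p$, and put $f=\sum M_{ij}^2$, so that $1\le f\le nq<n/5$. Since $M$ is doubly stochastic, $\operatorname{Tr}\big((M^TM)^2\big)\ge1$. Summing the inequalities $(M_{ij}-1/n)^2(q-M_{ij})\ge0$ gives
$$\sum M_{ij}^3\le\frac1n+\Big(q+\frac2n\Big)(f-1).$$
Multiplying (9) by $M_{ij}$ and summing gives
$$\frac{n-f}2\,\Lambda\ge3+f-4\sum M_{ij}^3 .$$
Combining the last two inequalities, we obtain
$$\frac{n-f}2\Big(\Lambda-\frac8p\Big)\ge(f-1)\Big(1-4q-\frac4p\Big)+4\Big(\frac1n-\frac1p\Big)(n-2f+1).$$
Both terms on the right are nonnegative. They vanish together only if $f=1$ and $n=p$, that is, only if $\sqrt p\,\Psi$ is a Hadamard matrix. In that case $G=\Psi/p$, and every admissible $A$ gives the second derivative
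$$12\sum_{i,j}M_{ij}(\Psi A)_{ij}^2+4\operatorname{Tr}(G^T\Psi A^2)=\frac{12}p-\frac4p=\frac8p .\qquad■$$

## VI. CONCLUSION

For sources of equal kurtosis, the Householder points of [4] and their higher rank analogues account for all nearly separating critical points. In particular,

- $H_p$ uniquely maximizes the largest nonunit entry of a critical point for $p\ge20$;
- one entry within $c/\sqrt p$ of unit magnitude forces an indecomposable critical point to be a reflection with an almost constant diagonal;
- the losses form a well-ordered set of type $\omega^\omega$ whose first limit point is $8$;
- for $p\ge20$, the real escape curvature is at least $8/p$, with equality exactly at the normalized Hadamard matrices.

We have not optimized the constants $20$, $2/\sqrt5$ and $c$, and we make no claim for unequal kurtoses. The examples of Theorem 4 violate (6) but are themselves reflections. Whether the reflection property alone persists beyond the scale $1/\sqrt p$ remains open.

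## APPENDIX I
## PROOF OF THEOREM 1

The proof sums a polynomial inequality that is tight on the extremal configuration, in the manner of the linear programming bounds for spherical codes [13].

Let $x$ be the largest entry magnitude that is less than $1$, and suppose that $y=1-x\le2/p$. Thus $x\ge0.9$. We must show that $y=2/p$ and that $\Psi$ is equivalent to $H_p$.

Entries of unit magnitude split off as $1\times1$ summands. Up to equivalence, what remains is a critical point
$$\begin{bmatrix}x&u^T\\ w&B\end{bmatrix},\qquad u,w\ge0,\qquad|B_{kl}|\le x,\qquad\|u\|^2=\|w\|^2=\epsilon:=1-x^2 .$$
Unitarity and the first row of (2) give
$$\sum_kw_kB_{kl}=-xu_l,\qquad\sum_lB_{kl}u_l=-xw_k, \tag{11}$$
$$\sum_kw_kB_{kl}\big(|B_{kl}|^2-w_k^2\big)=xu_l(x^2-u_l^2). \tag{12}$$
Put $N=p-1$, $a=w/\sqrt\epsilon$ and $b=u/\sqrt\epsilon$. If necessary, pad $a$, $b$ and $B$ with zeros to size $N$.

*Step 1) The vectors $a$ and $b$ have no large entry.* By (11) and (12),
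$$\sum_kw_kB_{kl}\Big(|B_{kl}|^2-w_k^2-x^2+\tfrac12\Big)=xu_l\Big(2x^2-\tfrac12-u_l^2\Big).$$
The bracket on the left lies in $[-1/2,1/2]$. By the Cauchy–Schwarz inequality, the left side has magnitude at most $\sqrt\epsilon/2$. The right side is at least $x(3x^2-3/2)u_l\ge0.837u_l$. Thus $b_l\le0.6$, and by transposition $a_k\le0.6$.

Let $\alpha$ be the mean of the $a_k$, and put $V_a=\sum_k(a_k-\alpha)^2=1-N\alpha^2$. Since $1/N$ is the mean of the $a_k^2$,
$$\sum_ka_k^4-\frac1N=\sum_k\Big(a_k^2-\frac1N\Big)^2\le\sum_k(a_k^2-\alpha^2)^2\le\Big(0.6+\frac1{\sqrt{19}}\Big)^2V_a\le0.7\,V_a .$$
Define $V_b$ in the same way, and put $V=(V_a+V_b)/2$ and $\tau=\big(\sum a_k^4+\sum b_l^4\big)/2$. Then
$$\tau-\frac1N\le0.7\,V. \tag{13}$$

*Step 2) Four weighted sums.* Multiply the first equation of (11), and also (12), by $u_l$ and sum over $l$. Using the second equation of (11), we get
$$\sum_{k,l}a_kb_lB_{kl}=-x,\qquad\sum_{k,l}a_kb_lB_{kl}|B_{kl}|^2=x^3-2x\epsilon\tau. \tag{14}$$
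The rows and columns of the unpadded $B$ have squared norms $1-w_k^2$ and $1-u_l^2$. The arithmetic–geometric mean inequality gives
$$\sum_{k,l}a_kb_l\le N(1-V),\qquad\sum_{k,l}a_kb_l|B_{kl}|^2\le1-\epsilon\tau. \tag{15}$$

*Step 3) The polynomial inequality.* For complex $z$ with $|z|\le x$, let
$$h(z)=xy^2+(x-2y)|z|^2+\big(2xy-y^2-|z|^2\big)\Re z .$$
For real $z$, we have $h(z)=(x-z)(z+y)^2$. For general $z$, $h(z)$ is a convex combination of $h(|z|)$ and $h(-|z|)$. Hence $h\ge0$, with equality only at $z=x$ and $z=-y$.

Put $s=xy$, and note that
$$x^3+x(2xy-y^2)-(x-2y)=2y(1-s),\qquad(x+2y)\epsilon=y(2+s).$$
Insert (14) and (15) into $\sum a_kb_lh(B_{kl})\ge0$ and divide by $y$. The result is
$$2(1-\tau)\le s\big[2+\tau+N(1-V)\big]. \tag{16}$$
Since $y\le2/p$, we have $s\le s_0:=2(p-2)/p^2$. So (16) also holds with $s_0$ in place of $s$. That version is an equality at $(\tau,V)=(1/N,0)$. Subtracting this equality gives $s_0NV\le(2+s_0)(\tau-1/N)$, that is,
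$$\frac{p-2}{p+2}\,V\le\tau-\frac1N .$$
As $(p-2)/(p+2)\ge9/11>0.7$, comparison with (13) forces $V=0$.

*Step 4) Equality.* Now $a_k=b_l=N^{-1/2}$ for all $k$ and $l$, so no padding took place, and $\tau=1/N$. Inequality (16) becomes $s\ge s_0$. Hence $y=2/p$ and $u_l=w_k=y$.

Equality holds in (16), so $h(B_{kl})=0$ for all $k,l$, and every entry of $B$ is $x$ or $-y$. Each row and column of $B$ has squared norm $1-y^2=x^2+(p-2)y^2$, so it contains $x$ exactly once. Permuting the columns of $B$ and negating the first row and column of the full matrix yields $H_p$. ■

## APPENDIX II
## PROOF OF LEMMA 2

We split the indices at the level $t$ and estimate the off-diagonal blocks through a Sylvester-type equation, as in the Davis–Kahan argument [14]. Here no spectral gap is available, and weighted estimates take its place. Let $Y=\operatorname{diag}(y_1,\dots,y_p)$. In both cases of the definition of $y_i$,
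$$\sum_{j\ne i}|\Psi_{ij}|^2=\sum_{j\ne i}|\Psi_{ji}|^2\le10y_i. \tag{17}$$

*Step 1) An entrywise bound.* We claim that
$$|\Psi_{ij}|^2=O(y_iy_j)\qquad(i\ne j). \tag{18}$$
Let $S=\Psi^HG$, which is Hermitian, and let $|S|=(S^2)^{1/2}$. Let $\Pi$ be the spectral projection of $S$ for its negative eigenvalues. Put $R=I-2\Pi$ and $Q=\Psi R$. Then $Q$ is unitary and $G=Q|S|$.

Suppose that $\Psi_{ii}$ is strong, and put $\sigma=\Psi_{ii}^3>0.7$. With $e_i$ the $i$th coordinate vector,
$$(|S|+\sigma I)(e_i-Q^He_i)=Q^H(Ge_i-\sigma e_i)-(G^He_i-\sigma e_i).$$
By (17), the right side has norm $O(y_i^{3/2})$. Hence row $i$ of $\Psi-R=(Q-I)R$ has norm $O(y_i^{3/2})$. Its diagonal entry then shows that $\Pi_{ii}=O(y_i)$. Both conclusions are trivial when $y_i=0.1$, so they hold for every $i$.

If $i\ne j$ and $y_i\le y_j$, it follows that
$$|\Psi_{ij}|\le2\sqrt{\Pi_{ii}\Pi_{jj}}+O(y_i^{3/2})=O(\sqrt{y_iy_j}).$$
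If $y_i>y_j$, apply the same argument to $\Psi^H$. This proves (18).

*Step 2) The form of the gradient.* Define $E$ by
$$G=I-3Y+YEY. \tag{19}$$
We claim that $\|E\|_2=O(1)$. The diagonal entry $E_{ii}$ equals $3-y_i$ if $\Psi_{ii}$ is strong, and it is bounded otherwise because $y_i=0.1$. For $i\neq j$, (18) gives
$$|E_{ij}|=\frac{|\Psi_{ij}|^3}{y_iy_j}=O\Big(\frac{|\Psi_{ij}|^2}{\sqrt{y_iy_j}}\Big).$$
For unit vectors $\xi$ and $\eta$, the Cauchy–Schwarz inequality and (17) give
$$\sum_{i\ne j}|\Psi_{ij}|^2\frac{|\xi_i|}{\sqrt{y_i}}\frac{|\eta_j|}{\sqrt{y_j}}\le10 .$$
The claim follows.

*Step 3) The equations across the cut.* From here on, $\|\cdot\|$ is the Frobenius norm, and matrix error terms are measured in it. Let block 1 consist of the indices with $y_i\le t$, and let block 2 consist of the others. Put
$$X=\Psi_{21},\qquad Z=\Psi_{12}^H,$$
where the subscripts 1 and 2 now refer to blocks. Unitarity gives $\|X\|=\|Z\|=:b$, and indecomposability gives $b>0$. Define
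$$\beta=\|Y_2X\|+\|Y_2Z\|,\qquad\text{so that}\qquad2tb\le\beta\le b .$$
By (18), $\|\widetilde X\|+\|\widetilde Z\|=O(t\beta)$. The $(2,1)$ blocks of (2) therefore read
$$\begin{aligned}ZG_{11}-G_{22}^HX&=\widetilde Z\Psi_{11}-\Psi_{22}^H\widetilde X=O(t\beta),\\ XG_{11}^H-G_{22}Z&=\widetilde X\Psi_{11}^H-\Psi_{22}\widetilde Z=O(t\beta).\end{aligned} \tag{20}$$
Insert (19) and multiply on the left by $Y_2^{-1}$, whose operator norm is at most $1/t$. The terms containing $E_{11}$ become $O(tb)$, and those containing $E_{22}$ become $O(\beta)$. Hence the two matrices with $(j,i)$ entries
$$\frac{(1-3y_i)Z_{ji}-(1-3y_j)X_{ji}}{y_j},\qquad\frac{(1-3y_i)X_{ji}-(1-3y_j)Z_{ji}}{y_j}$$
have norm $O(\beta)$.

Their difference has entries $(2-3y_i-3y_j)(Z-X)_{ji}/y_j$, where the coefficient of $(Z-X)_{ji}$ is at least $1$. Their sum has entries $3\Omega_{ji}(X+Z)_{ji}$, where
$$\Omega_{ji}=\frac{y_j-y_i}{y_j}\in(0,1).$$
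Writing $\odot$ for the entrywise product, we conclude that
$$\|X-Z\|+\|\Omega\odot X\|+\|\Omega\odot Z\|=O(\beta). \tag{21}$$

*Step 4) Proof that $\beta=O(tb)$.* Write $X=X'+X''$, where $X''$ retains the rows with $y_j>2t$. Split $Z$ in the same way. On these rows $\Omega_{ji}\ge1/2$, so (21) gives $\|X''\|+\|Z''\|=O(\beta)$. Since $\|G_{11}-I\|_2=O(t)$, (20) gives
$$X=G_{22}Z+O(tb),\qquad Z=G_{22}^HX+O(tb).$$
Take the inner product of the first equation with $X''$, and of the second with $Z''$. The matrices $X''$ and $Z'$ are supported on disjoint sets of rows. So (19) gives
$$\operatorname{Tr}(X''^HG_{22}Z')=\operatorname{Tr}\big((Y_2X'')^HE_{22}Y_2Z'\big)=O(\beta\cdot tb).$$
The other mixed term has the same bound. Adding the two equations, we obtain
$$\|X''\|^2+\|Z''\|^2\le2\,\big|\operatorname{Tr}(X''^HG_{22}Z'')\big|+O(tb\beta). \tag{22}$$

The magnitudes of the entries in row $j$ of $G$ sum to at most $1-y_j$, and the same holds for column $j$. Denoting the $j$th rows by $X''_j$ and $Z''_j$, we get
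$$2\,\big|\operatorname{Tr}(X''^HG_{22}Z'')\big|\le\sum_{j,k}|G_{jk}|\big(\|X''_j\|^2+\|Z''_k\|^2\big)\le\sum_j(1-y_j)\big(\|X''_j\|^2+\|Z''_j\|^2\big).$$
Together with (22), this yields
$$\sum_jy_j\big(\|X''_j\|^2+\|Z''_j\|^2\big)=O(tb\beta).$$
Also $\|Y_2X'\|^2+\|Y_2Z'\|^2\le8t^2b^2\le4tb\beta$. Since $y_j^2\le y_j$, we obtain $\beta^2=O(tb\beta)$, as required.

*Step 5) Counting the indices near $t$.* Let $K>20$ and $t\le1/K$. None of the implied constants above depends on $K$. Put
$$W=\{k:|y_k-t|\le Kt^2\},$$
and let $X_W$ retain the entries of $X$ whose two indices both lie in $W$. For every other entry,
$$\Omega_{ji}\ge\frac{Kt}{1+Kt}\ge\frac{Kt}2 .$$
By (21) and Step 4, both $\|X-X_W\|$ and $\|Z-X_W\|$ are $O(b/K)$. Fix $K$ so large that both are at most $b/4$.

The $(2,1)$ block of $\Psi^H\Psi=I$ is $Z\Psi_{11}+\Psi_{22}^HX=0$. Hence
$$\|X_W\Psi_{11}+\Psi_{22}^HX_W\|\le\frac b2<\|X_W\|. \tag{23}$$
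For $k\in W$ we have $y_k\le2t<0.1$, so row $k$ of $\Psi-I$ has squared norm $2y_k$. Only these rows enter the products $X_W(\Psi_{11}-I)$ and $(\Psi_{22}-I)^HX_W$. With $\rho^2=2\sum_{k\in W}y_k$, it follows that
$$\|X_W\Psi_{11}+\Psi_{22}^HX_W\|\ge(2-2\rho)\|X_W\| .$$
Comparison with (23) gives $\rho>1/2$. Since $\rho^2\le4t|W|$, we conclude that $|W|>1/(16t)$. ■

## APPENDIX III
## PROOF OF THEOREM 4

We build a chain of overlapping Householder vectors whose supports grow slowly.

*Step 1) Construction.* Fix $m\ge1$. Divide the indices into groups $0,\dots,m$ of sizes $L_j=8+j$. For $\mu\in[0,1]^m$, put $\nu_{j-1}=1-\mu_j$ for $1\le j\le m$, and put $\mu_0=\nu_m=0$. For $1\le j\le m$, define a vector $v_j$ as follows:

- on group $j$, it is the constant $\sqrt{\mu_j/L_j}$;
- on group $j-1$, its $k$th entry is $\sqrt{\nu_{j-1}/L_{j-1}}\;e^{2\pi\mathrm ik/L_{j-1}}$;
- elsewhere it is zero.

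These vectors are orthonormal. Let $P=\sum_jv_jv_j^H$ and $\Psi=I-2P$. On group $j$, the diagonal of $P$ equals $a_j=(\mu_j+\nu_j)/L_j\le1/4$.

*Step 2) The action of $G$.* The $j$th diagonal block of $P$ has entries $(\mu_j+\nu_jz)/L_j$, where $z=e^{2\pi\mathrm i(k-l)/L_j}$. The corresponding entries of $\widetilde P$ are
$$L_j^{-3}\big[\mu_j^2\nu_j\bar z+(\mu_j^3+2\mu_j\nu_j^2)+(\nu_j^3+2\mu_j^2\nu_j)z+\mu_j\nu_j^2z^2\big].$$
Between groups $j-1$ and $j$, we have $\widetilde P=\gamma_jP$, where $\gamma_j=\mu_j\nu_{j-1}/(L_jL_{j-1})$.

By (3) and orthogonality of the characters, $Gv_j$ vanishes outside groups $j-1$ and $j$. It equals $\lambda_j^+v_j$ on group $j$ and $\lambda_j^-v_j$ on group $j-1$, where
$$\begin{aligned}\lambda_j^+&=d(a_j)-\frac{8(\mu_j^3+2\mu_j\nu_j^2)}{L_j^2}-8\gamma_j\nu_{j-1},\\ \lambda_j^-&=d(a_{j-1})-\frac{8(\nu_{j-1}^3+2\mu_{j-1}^2\nu_{j-1})}{L_{j-1}^2}-8\gamma_j\mu_j .\end{aligned}$$
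By Lemma 1, $\Psi$ is critical if $F_j(\mu):=\lambda_j^+-\lambda_j^-$ vanishes for every $j$.

*Step 3) Existence of a solution.* On $[0,1/4]$, the function $d$ is decreasing and $|d'|\le6$. On the face $\mu_j=0$, therefore,
$$F_j\ge d(1/L_j)-d(1/L_{j-1})+\frac8{L_{j-1}^2}>0 .$$
On the face $\mu_j=1$,
$$F_j\le d(1/L_j)-d(1/L_{j-1})-\frac8{L_j^2}\le\frac6{L_jL_{j-1}}-\frac8{L_j^2}<0 .$$
The Poincaré–Miranda theorem [15] states that continuous functions $F_1,\dots,F_m$ on $[0,1]^m$ have a common zero if each $F_j$ has opposite signs on the faces $\mu_j=0$ and $\mu_j=1$. Our inequalities are strict, so this zero lies in the open cube.

*Step 4) Properties of the solution.* The resulting critical point has a positive diagonal, and all entries between consecutive groups are nonzero. It is therefore indecomposable.

Its size satisfies $p\le(m+1)L_m\le L_m^2$. The diagonal entries in group $m$ are thus at least $1-2/L_m\ge1-2/\sqrt p$.

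The unit vector $v_1$ is supported on $17$ indices, so $P_{ii}\ge1/17$ for some $i$. In that row of $\Psi$, the diagonal entry lies in $[1/2,\,15/17]$. Every other entry has magnitude at most $2\sqrt{P_{ii}P_{kk}}\le1/2$. Since $m$ is arbitrary, this gives infinitely many sizes $p$. ■
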